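\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{Assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bff}{\mathbf{f}}
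\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\hM}{\widehat{\mathbf{M}}}
\newcommand{\tM}{\widetilde{\mathbf{M}}}
\newcommand{\ha}{\widehat{\mathbf{a}}}
\newcommand{\hx}{\widehat{\mathbf{x}}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Err}{\mathbf{EstErr}}

\title{\bf Finite-sample bounds for identifying partially observed linear switched systems from a single trajectory without stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every minimal partially observed linear switched system, stable or not, can be identified from one trajectory of length $N$ with error $O(\sqrt{\log(2/\delta)/N})$ and confidence $1-\delta$. The switching is observed and i.i.d., and the noise needs only a finite variance. The dependence on the state dimension $n$ has a sharp threshold in the bound $\rho$ on the norms of the state matrices. For $\rho\le1$ it is polynomial, given the smallest Hankel singular value and at the cost of one logarithmic factor. No stability margin enters. For every $\rho>1$ and at least two modes, the best possible factor in front of $N^{-1/2}$ is $p_*^{-\Theta(n^2)}$, where $p_*$ is the probability of the rarest mode. The earlier bound for this problem required $\rho<1/n_Q$ for $n_Q$ modes and bounded signals, and it contained a factor exponential in $n$.
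\end{abstract}

\section{Introduction}
\label{sec:intro}

Our subject is the estimation of a \emph{linear switched system (LSS)}
\begin{equation}
\label{eq:sys}
\Sigma\ \begin{cases}
\bx(t+1)=A_{\bq(t)}\bx(t)+B_{\bq(t)}\bu(t)+\bw(t),\\
\by(t)=C\bx(t)+D\bu(t)+\bv(t).
\end{cases}
\end{equation}
The input $\bu(t)\in\R^m$, the output $\by(t)\in\R$ and the mode $\bq(t)\in Q=\{1,\dots,n_Q\}$ are recorded for $t=0,\dots,N-1$. The state $\bx(t)\in\R^n$ and the noises $\bw(t),\bv(t)$ are hidden, and the system is never restarted. The task is to recover $(\{A_q,B_q\}_{q\in Q},C,D)$ up to a change of basis.

R\'acz, Petreczky and Dar\'oczy \cite{RPD} proved the first finite-sample bound for this problem. They assume i.i.d.\ switching, bounded inputs and noise, and $A_q^TPA_q\prec(\gamma/n_Q)^2P$ for some $P\succ0$ and $\gamma<1$. Their error is $O(N^{-1/2})$. Their bound for the Markov parameters carries the factor $(1-\gamma)^{-3}$ and, in the worst case, the factor $p_*^{-(2n+1)}$, where $p_*$ is the probability of the rarest mode.

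\textbf{Contribution.} We remove the stability and boundedness assumptions, and we determine what the loss of stability costs. Suppose that $\|A_q\|\le\rho$ for all $q$, in some basis.
\begin{enumerate}[(1)]
\item For arbitrary $\rho$, the matrices can be estimated at the rate $\sqrt{\log(2/\delta)/N}$ of \cite{RPD}, with a constant $\exp(O(n^2))$ (Theorem~\ref{thm:main}).
\item For $\rho\le1$, both factors above can be replaced by a polynomial in $n$, $m$ and $1/p_*$, times a logarithm (Theorem~\ref{thm:main}). This case contains all systems of \cite{RPD}, and also systems that have no stationary regime.
\item For every $\rho>1$ and $n_Q\ge2$, any estimator loses a factor $p_*^{-\Omega(n^2)}$ (Theorem~\ref{thm:lower}). Hence the exponent in (1) has the right order, and the range of $\rho$ in (2) cannot be enlarged.
\end{enumerate}
As in \cite{RPD}, the bounds for the matrices also involve a Hankel singular value. We keep the two stages of their algorithm, estimation of Markov parameters followed by a Ho--Kalman step, but we change the first stage. The results concern sample size: the estimator behind (2) is an exhaustive search.

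\textbf{Motivation.} An integrator or an undamped oscillation in a single mode violates the hypothesis of \cite{RPD}. With two modes, so does a pole at $1/2$. Moreover, one often identifies a system in order to find out whether it is stable. It is also natural to ask whether an exponential dependence on $n$ comes from the estimator or from the problem. The answer depends on whether $\rho$ exceeds $1$.

\textbf{Related work: system identification.} The book \cite{LB} surveys the identification of switched systems. We rely on the realization theory of LSSs \cite{PBS}. The algorithm analyzed in \cite{RPD} goes back to \cite{CTP} and uses a selection of $n$ rows and $n$ columns of the Hankel matrix. We use the probability-weighted Hankel matrix of Sarkar, Rakhlin and Dahleh \cite{SRD}, so that no selection has to be supplied.

\textbf{Related work: finite-sample bounds.} Switched systems with an observed state are treated, for example, in \cite{SMS,WT}. For a hidden state, \cite{SRD} assumes mean-square stability and independent restarts. Stable bilinear systems are studied in \cite{SJFD}. The recent paper \cite{PLLD} obtains the rate $N^{-1/4}$, up to logarithms, for prediction error methods on stable linear and bilinear systems.

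For linear time-invariant (LTI) systems, the Ho--Kalman algorithm is analyzed in \cite{OO}. Marginal stability is handled in \cite{SBR,BLMY} by subtracting a prediction made from past outputs before correlating with the input. Both of our estimators use this idea. The use of the Cayley--Hamilton theorem for this purpose also appears there. Unstable LTI systems inside a stabilizing loop are treated in \cite{AJA}. Lower bounds exponential in $n$ for chains of coupled LTI states appear in \cite{TP}.

Three arguments carry the paper. The first is a local predictor whose error does not depend on the size of the state. The second is an entropy estimate, which shows that for $\rho\le1$ the output is predictable even along rare switching sequences. The third is a system that hides its input behind a rarely observed chain of integrators. Section~\ref{sec:setup} gives the assumptions and the algorithm, Section~\ref{sec:main} the results, and Section~\ref{sec:conc} open questions. The longer proofs are in Section~\ref{sec:proofs}.

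\section{Problem setup}
\label{sec:setup}

\textbf{Notation.} We write $Q^*$ for the set of finite words over $Q$, $\epsilon$ for the empty word, $|w|$ for the length of $w$, and $w^k$ for $k$ copies of $w$. Signals and most other random quantities are in boldface. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\sigma_n$ is the $n$-th largest singular value. The standard basis vectors are $e_j$, and $S_k$ is the $k\times k$ shift, with $S_ke_j=e_{j+1}$ and $S_ke_k=0$. The letter $c$ denotes absolute constants that may change from line to line. The $\sigma$-algebra $\cF_t$ is generated by $\bx(0)$ and all modes, inputs and noises at times before $t$.

\textbf{Preliminaries on switched systems.} For $\rho\ge1$, let $\cC(\rho)$ be the set of tuples $(\{A_q,B_q\}_{q\in Q},C,D)$ with $\|A_q\|\le\rho$ and $\|B_q\|,\|C\|,\|D\|\le1$. Systems with smaller norms belong to $\cC(1)$, so we need not consider $\rho<1$ separately. A tuple has $d=n_Qn(n+m)+n+m$ entries.

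\begin{Assumption}
\label{ass:main}
The system \eqref{eq:sys} has the following properties.
\begin{enumerate}[a)]
\item The modes are i.i.d.\ with $\Prob[\bq(t)=q]=p_q$, and $p_*=\min_qp_q>0$.
\item The inputs are i.i.d.\ with mean zero and covariance $I_m$, and $\E(a^T\bu(t))^4\le\kappa\|a\|^4$ for all $a$, where $\kappa\ge3$. The pairs $(\bw(t),\bv(t))$ are i.i.d.\ with mean zero, $\E\,\bw(t)\bw(t)^T\preceq I_n$ and $\E\,\bv(t)^2\le1$.
\item The state $\bx(0)$ and the processes $\bq$, $\bu$, $(\bw,\bv)$ are mutually independent, and $\E\|\bx(0)\|^2\le K_x$, where $K_x\ge1$.
\item The noiseless system is minimal, that is, span-reachable and observable \cite{PBS}.
\item $\Sigma\in\cC(\rho)$.
\end{enumerate}
\end{Assumption}

The numbers $n,p_q,\kappa,K_x,\rho$ are known to the algorithm. The bounds equal to $1$ only fix the units: they hold after whitening the input and dividing the state and the output by large enough constants. In particular, every LSS satisfies e) for some $\rho$. If $A_q^TPA_q\preceq P$ for all $q$ and some $P\succ0$, then e) holds with $\rho=1$ in the coordinates $P^{1/2}\bx$. The assumptions of \cite{RPD} are therefore a special case of $\rho=1$.

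For $w=w_1\cdots w_k$ put $A_w=A_{w_k}\cdots A_{w_1}$ and $p_w=p_{w_1}\cdots p_{w_k}$, with $A_\epsilon=I_n$ and $p_\epsilon=1$. The \emph{Markov parameters} are $M_\epsilon=D$ and $M_{qw}=CA_wB_q$. Thus $\bu(t-k)$ enters $\by(t)$ with the coefficient $M_{\bq(t-k)\cdots\bq(t-1)}$. We set
\[
L=2n+1,\qquad \cW=\{w\in Q^*:|w|\le2n\},\qquad
\Delta(M',M'')^2=\sum_{w\in\cW}p_w\|M'_w-M''_w\|^2 .
\]
For two systems, $\Delta$ means the distance between their Markov parameters. Note that $\sum_{w\in\cW}p_w=L$. We put $\Gamma=\Delta(M,0)$, so that $\Gamma\le\sqrt L\rho^{2n}$.

\textbf{Weighted Ho--Kalman algorithm.} Index rows by the words $\mu$ with $|\mu|\le n-1$, and blocks of $m$ columns by the words $\nu$ with $1\le|\nu|\le n$. Define
\[
H[\mu,\nu]=\sqrt{p_{\nu\mu}}\,M_{\nu\mu},\quad
H^A_q[\mu,\nu]=\sqrt{p_{\nu\mu}}\,M_{\nu q\mu},\quad
H^B_q[\mu]=\sqrt{p_\mu}\,M_{q\mu},\quad
H^C[\nu]=\sqrt{p_\nu}\,M_\nu .
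\]
All words that occur here lie in $\cW$. Let $\cO$ have the rows $\sqrt{p_\mu}\,CA_\mu$, and let $\cR$ have the column blocks $\sqrt{p_{qw}}\,A_wB_q$, where $\nu=qw$. Then
\begin{equation}
\label{eq:fact}
H=\cO\cR,\qquad H^A_q=\cO A_q\cR,\qquad H^B_q=\cO B_q,\qquad H^C=C\cR .
\end{equation}
Minimality holds if and only if $\cO$ and $\cR$ have rank $n$ \cite{PBS}. Hence $\sigma:=\sigma_n(H)>0$.

Given estimates of $\{M_w\}_{w\in\cW}$, form $\widehat H,\widehat H^A_q,\widehat H^B_q,\widehat H^C$ from them in the same way. Let the columns of $U$ and $V$ be $n$ leading left and right singular vectors of $\widehat H$, and put $\widehat G=U^T\widehat HV$. The algorithm returns
\begin{equation}
\label{eq:HK}
\widehat A_q=\widehat G^{-1}U^T\widehat H^A_qV,\qquad
\widehat B_q=\widehat G^{-1}U^T\widehat H^B_q,\qquad
\widehat C=\widehat H^CV,\qquad \widehat D=\widehat M_\epsilon ,
\end{equation}
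or zero matrices if $\widehat G$ is singular. The error in the basis given by an invertible matrix $T$ is
\[
\Err(T)=\max_{q\in Q}\big\{\|\widehat A_q-TA_qT^{-1}\|_F,\ \|\widehat B_q-TB_q\|_F,\ \|\widehat C-CT^{-1}\|_F,\ \|\widehat D-D\|_F\big\}.
\]

\textbf{Empirical Markov parameters.} Fix $\delta\in(0,1)$, put $J=\lceil8\log(2/\delta)\rceil$, and assume $N\ge JL^2$. Cut the trajectory into $J$ consecutive segments of length $N_0=\lfloor N/J\rfloor$. Each segment gives an estimate $\tM=\{\tM_w\}_{w\in\cW}$, as described below. Around each of these, take the smallest closed $\Delta$-ball that contains more than $J/2$ of them. The final estimate $\hM$ is the center of a ball of least radius. This is the metric median of Nemirovski and Yudin, see \cite{HS}. In the two descriptions below, time is counted from the start of the segment.

\emph{The case $\rho>1$.} Cut the segment into $b=\lfloor N_0/L^2\rfloor$ blocks of length $L^2$. Fix $w\in\cW$, and let $h=|w|+1$ be the length of the word $1w$. For the block that starts at time $s$, put
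\[
\bm\chi=\mathbf 1\big[\bq(s)\cdots\bq(s+2nh-1)=(1w)^{2n}\big],\quad
\bz_j=\by(s+jh)\ \ (0\le j\le2n),\quad
\bu^*=\bu(s+2nh-|w|).
\]
For $a=(a_0,\dots,a_n)$ write $(a\star\bz)_i=\sum_{j=0}^na_j\bz_{i+j}$. As in Prony's method, we fit a recurrence to $\bz_0,\dots,\bz_{2n-1}$. Let $\ha$ be the solution of least Euclidean norm of
\begin{equation}
\label{eq:prony}
\text{minimize }\max_{0\le i<n}|(a\star\bz)_i|\quad\text{subject to}\quad a_n=1,\quad \|a\|_1\le\Lambda:=(2\rho^L)^n .
\end{equation}
Then $\tM_w$ is the average over the $b$ blocks of
\begin{equation}
\label{eq:summand}
p_{1w}^{-2n}\,\bm\chi\,(\ha\star\bz)_n\,\bu^{*T}.
\end{equation}

\emph{The case $\rho=1$.} Put
\[
\cL=\log\frac{2NK_x}{\delta},\qquad X^2=\frac{2J(K_x+2nN)}{\delta},\qquad \eta=\frac1{7N^2X},\qquad R=320\,nL\sqrt{\frac{\kappa\cL}{p_*}},\qquad \lambda=\frac1{4R^2}.
\]
The set $\cC(1)$ is the unit ball of a norm on $\R^d$, namely the largest spectral norm in the tuple. Fix an $\eta$-net $\cG\subset\cC(1)$ for this norm with $|\cG|\le(3/\eta)^d$. Fix also an $\eta$-net $\cX$ of the ball of radius $X$ in $\R^n$ with $|\cX|\le(3X/\eta)^n$.

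Cut the segment into $b=\lfloor N_0/L\rfloor$ blocks $\{s_i,\dots,t_i\}$, where $s_i=(i-1)L$ and $t_i=s_i+2n$. Let $\varepsilon_t=1$ if $t$ is one of the $t_i$, and $\varepsilon_t=0$ otherwise. Each $o=(\Sigma^o,x^o)\in\cG\times\cX$ defines an observer
\begin{equation}
\label{eq:obs}
\hx^o(t+1)=A^o_{\bq(t)}\Big(\hx^o(t)+\varepsilon_t\,C^{oT}\big(\by(t)-C^o\hx^o(t)\big)\Big),\qquad \hx^o(0)=x^o .
\end{equation}
For a system $\Sigma'$ with Markov parameters $M'$, the response to the inputs of block $i$ is
\[
\bff_i(\Sigma')=\sum_{k=0}^{2n}M'_{\bq(t_i-k)\cdots\bq(t_i-1)}\bu(t_i-k).
\]
Let $\sat(x)=\max\{-R,\min\{R,x\}\}$ and $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$. Define
\begin{align*}
\bZ_i(\Sigma',\Sigma'',o)&=\sat\big(\by(t_i)-C^o\hx^o(t_i)-\bff_i(\Sigma')\big)\,\big(\bff_i(\Sigma'')-\bff_i(\Sigma')\big),\\
\bS(\Sigma',\Sigma'',o)&=\sum_{i=1}^b\psi\big(\lambda\bZ_i(\Sigma',\Sigma'',o)\big)-\frac{\lambda b}4\Delta(\Sigma',\Sigma'')^2 .
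\end{align*}
Then $\tM$ consists of the Markov parameters of a solution of
\begin{equation}
\label{eq:minmax}
\min_{\Sigma'\in\cG}\ \max_{\Sigma''\in\cG,\ o\in\cG\times\cX}\bS(\Sigma',\Sigma'',o).
\end{equation}
In words, a candidate $\Sigma'$ is rejected if some observer reveals a correlation between its residuals and the inputs. The use of a truncated min--max criterion follows Audibert and Catoni \cite{AC}. Penalized adversarial tests of moment conditions appear in \cite{DLMS}.

\section{Main result}
\label{sec:main}

We treat the Markov parameters first, and then pass to the matrices.

\begin{lemma}
\label{lem:M}
There is an absolute constant $c_0$ with the following property. Put
\begin{equation}
\label{eq:K}
K(\delta,N)=c_0K_0\sqrt{\frac{\kappa\log(2/\delta)}N},\qquad
K_0=\begin{cases}
\sqrt{n^5d/p_*}\ \log(2NK_x/\delta),&\rho=1,\\[2pt]
\sqrt m\,(2\rho^4/p_*)^{n(2n+1)},&\rho>1.
\end{cases}
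\end{equation}
If Assumption~\ref{ass:main} holds and $N\ge JL^2$, then $\Prob[\Delta(\hM,M)\le K(\delta,N)]\ge1-\delta$.
\end{lemma}

Call a state \emph{admissible} if its norm is at most $X$ in the case $\rho=1$. In the case $\rho>1$, call every state admissible. The main work lies in the following statement about one segment, which is proved in Section~\ref{sec:proofs}.

\begin{lemma}
\label{lem:segment}
If $c_0$ is large enough and a segment starts from a deterministic admissible state, then $\Prob[\Delta(\tM,M)>K(\delta,N)/3]\le1/4$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:M}]
Write $K=K(\delta,N)$. Say that a segment fails if its initial state is admissible and its estimate is farther than $K/3$ from $M$. The modes, inputs and noises of a segment are independent of its past. By Lemma~\ref{lem:segment}, it fails with conditional probability at most $1/4$. By the Azuma--Hoeffding inequality, the probability of $J/2$ or more failures is at most $e^{-J/8}\le\delta/2$.

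If $\rho=1$, then $\E\|\bx(t+1)\|^2\le\E\|\bx(t)\|^2+2n$. By Markov's inequality, all $J$ initial states are admissible, except with probability at most $J(K_x+2nN)/X^2=\delta/2$.

So, with probability at least $1-\delta$, more than half of the estimates lie within $K/3$ of $M$. The ball around any one of them has radius at most $2K/3$, and hence so does the ball around $\hM$. The latter ball contains one of these accurate estimates. Therefore $\Delta(\hM,M)\le K$.
\end{proof}

The second ingredient is a deterministic perturbation bound of the kind used in \cite{OO,RPD}. Its proof is also in Section~\ref{sec:proofs}.

\begin{lemma}
\label{lem:H}
Let $K_2=\max\{1,\,6n\Gamma/(\sigma^2\sqrt{p_*})\}$. If $\Delta(\widehat M,M)\le\sigma/(4\sqrt n)$, then the matrices \eqref{eq:HK} satisfy $\Err(T)\le K_2\Delta(\widehat M,M)$ for some $T$ with
\begin{equation}
\label{eq:T}
\|T^{-1}\|\le\sqrt n\rho^n,\qquad \|T\|\le2\sqrt n\rho^n/\sigma .
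\end{equation}
The same holds if $U,V$ are any fixed matrices with $n$ orthonormal columns such that $U^THV$ is invertible, provided that $\sigma$ is replaced by $\sigma_n(U^THV)$.
\end{lemma}

\begin{theorem}[Main result]
\label{thm:main}
Let Assumption~\ref{ass:main} hold with any $\rho\ge1$, and let $K(\delta,N)$ be given by \eqref{eq:K}. Suppose that $N\ge JL^2$ and $K(\delta,N)\le\sigma/(4\sqrt n)$. Apply \eqref{eq:HK} to $\hM$. Then, with probability at least $1-\delta$, there is a matrix $T$ that satisfies \eqref{eq:T} and
\[
\Err(T)\le\max\Big\{1,\frac{6n\Gamma}{\sigma^2\sqrt{p_*}}\Big\}\,K(\delta,N).
\]
\end{theorem}

\begin{proof}
On the event of Lemma~\ref{lem:M} we have $\Delta(\hM,M)\le K(\delta,N)\le\sigma/(4\sqrt n)$. Lemma~\ref{lem:H} gives the claim on that event.
\end{proof}

The jump of $K_0$ at $\rho=1$ cannot be avoided by any algorithm.

\begin{theorem}[Lower bound]
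\label{thm:lower}
For every $\rho>1$ there are constants $n_\rho,c_\rho$ with the following property. Let $n_Q\ge2$, $m=1$, $n\ge n_\rho$ and $N\ge p_*^{-n^2/12}$. Let Assumption~\ref{ass:main} a)--c) hold with $\bx(0)=0$ and with $(\bw(t),\bv(t))$ standard Gaussian. Then there are two minimal systems in $\cC(\rho)$, both with $\sigma\ge p_*^{c_\rho n}$, such that every estimator of the matrices satisfies
\[
\Prob\Big[\inf_T\ \max\{\|T\|,\|T^{-1}\|\}^2\,\Err(T)\ \ge\ \frac{p_*^{-n^2/25}}{\sqrt N}\Big]\ge\frac14
\]
for at least one of them. The same holds for every estimator $\hM$ of the Markov parameters, with $\Delta(\hM,M)$ in place of the infimum.
\end{theorem}

The proof is in Section~\ref{sec:proofs}.

\textbf{Discussion.} For $\rho=1$ we have $\Gamma\le\sqrt{2n+1}$. Up to logarithms, Theorem~\ref{thm:main} therefore reaches accuracy $\varepsilon\le1$ after $\mathrm{poly}(n,m,\kappa,1/p_*,1/\sigma)/\varepsilon^2$ samples. For the systems of Theorem~\ref{thm:lower}, the constant $K_2$ and the bounds in \eqref{eq:T} are only $p_*^{-O(n)}$. So the lower bound is not caused by a poorly conditioned Hankel matrix or basis. For each fixed $\rho>1$ and $n_Q\ge2$, the two theorems show that the optimal factor $K_0$ is $p_*^{-\Theta(n^2)}$.

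The polynomial bound holds even if most of the relevant words never occur in the data. For example, let $A_q=S_nE_q$ with diagonal sign matrices $E_q$, and let $B_q=e_1$, $C=e_n^T$, $D=0$. Then $\cO^T\cO=\cR\cR^T=I_n$ and $\sigma=\Gamma=1$, so polynomially many samples suffice. Yet all nonzero Markov parameters belong to words of length $n$. Under uniform switching, any given such word occurs with probability at most $Nn_Q^{-n}$.

\textbf{Comparison with related results.} If $U$ and $V$ select rows and columns, then \eqref{eq:HK} is the reduced basis algorithm of \cite{RPD}, up to a known diagonal change of basis. The last sentence of Lemma~\ref{lem:H} thus extends our bounds to the error considered there.

To compare constants, let $H_{\alpha,\beta}$ be the selected unweighted $n\times n$ Hankel matrix of \cite{RPD}, and let $\underline p\ge p_*^{2n+1}$ be the least probability of a word that their algorithm uses. Their bound for the matrices contains the factor $\underline p^{-2}\sigma_n(H_{\alpha,\beta})^{-2}$. Since $H$ contains $H_{\alpha,\beta}$ with rescaled rows and columns,
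\[
\sigma^{-2}\le\underline p^{-1}\sigma_n(H_{\alpha,\beta})^{-2}\quad\text{for every selection}.
\]
So for $\rho=1$ we gain at least one factor $1/\underline p$, and we have no dependence on $\gamma$. In exchange we pay a logarithm and a polynomial factor. When the hypotheses of \cite{RPD} hold and a good selection of short words is known, their bound can still be the smaller one, and their estimator is much cheaper to compute.

The bound of \cite{SRD} for a finite Hankel matrix grows exponentially with the word length and needs restarts. The open-loop LTI results \cite{SBR,BLMY} require spectral radius at most $1$, whereas Theorem~\ref{thm:main} allows the state to grow exponentially.

\section{Conclusions and future work}
\label{sec:conc}

A partially observed LSS can be identified from one trajectory at the rate $N^{-1/2}$ without any form of stability. The dependence on the dimension is polynomial if the modes do not expand a common Euclidean norm. It becomes $p_*^{-\Theta(n^2)}$ as soon as any fixed expansion is allowed. We have not optimized the degree of the polynomial or the constant in the exponent. We do not know whether the polynomial bound can be attained by an efficient algorithm, or whether it extends to Markovian switching.

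\section{Remaining proofs}
\label{sec:proofs}

\textbf{Proof of Lemma~\ref{lem:H}.}
Write $\Delta=\Delta(\widehat M,M)$. A factorization of a word as $\nu\mu$ or as $\nu q\mu$ is determined by $|\nu|\in\{1,\dots,n\}$. Hence
\[
\|\widehat H-H\|_F\le\sqrt n\,\Delta,\qquad
\|\widehat H^A_q-H^A_q\|_F,\ \|\widehat H^B_q-H^B_q\|_F\le\sqrt{n/p_*}\,\Delta,\qquad
\|\widehat H^C-H^C\|_F\le\Delta .
\]
In the same way, $\|H\|_F\le\sqrt n\,\Gamma$ and $\|H^A_q\|_F,\|H^B_q\|_F\le\sqrt{n/p_*}\,\Gamma$. The first of these gives $\sigma\le\Gamma$.

Put $G=U^THV$. By Weyl's inequality, $\sigma_n(\widehat G)=\sigma_n(\widehat H)\ge3\sigma/4$, and then $\sigma_n(G)\ge\sigma/2$. For fixed $U,V$ we have $\sigma_n(G)=\sigma$ and $\sigma_n(\widehat G)\ge3\sigma/4$ instead. In both cases $\|G^{-1}\|,\|\widehat G^{-1}\|\le2/\sigma$.

Let $T=G^{-1}U^T\cO$. By \eqref{eq:fact}, $T^{-1}=\cR V$ and
\[
TA_qT^{-1}=G^{-1}U^TH^A_qV,\qquad TB_q=G^{-1}U^TH^B_q,\qquad CT^{-1}=H^CV .
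\]
Summing over word lengths gives $\|\cO\|,\|\cR\|\le\sqrt n\rho^n$, which proves \eqref{eq:T}. Next,
\[
\widehat A_q-TA_qT^{-1}=\widehat G^{-1}\Big(U^T(\widehat H^A_q-H^A_q)V-(\widehat G-G)G^{-1}U^TH^A_qV\Big).
\]
Its Frobenius norm is at most $\frac2\sigma\sqrt{n/p_*}\,(1+2\sqrt n\,\Gamma/\sigma)\Delta\le K_2\Delta$. The same computation applies to $\widehat B_q$. The errors of $\widehat C$ and $\widehat D$ are at most $\Delta$. \qed

\medskip
\textbf{Proof of Lemma~\ref{lem:segment} for $\rho>1$.}
Fix $w$ and a block that starts at time $s$. Condition on $\cF_s$ and on $\bm\chi=1$. This does not change the law of the inputs and noises in the block.

Let $\bz^0$ be the sequence $\bz$ that results if $\bu^*$ is replaced by zero. The input $\bu^*$ is applied after $\bz_{2n-1}$ is measured. Thus $\bz_j=\bz^0_j$ for $j<2n$, and $\bz_{2n}=\bz^0_{2n}+M_w\bu^*$. Since \eqref{eq:prony} does not involve $\bz_{2n}$,
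\begin{equation}
\label{eq:split}
(\ha\star\bz)_n=M_w\bu^*+\br,\qquad\text{where }\br=(\ha\star\bz^0)_n\text{ is independent of }\bu^* .
\end{equation}

\textbf{Step 1: the state cancels.} Put $F=A_{1w}$. Then $\bz^0_j=CF^j\bx(s)+\bxi_j$, where $\bxi_j$ is the contribution of the noises and the other inputs of the block. It is a sum of independent centered terms, so
\[
\E\,\bxi_j^2\le2+2\sum_{i<jh}\rho^{2i}\le2L^2\rho^{4nL}.
\]
Hence $\bxi_*=\max_{j\le2n}|\bxi_j|$ satisfies $\E\,\bxi_*^2\le2L^3\rho^{4nL}$.

Let $a$ be the coefficient vector of the characteristic polynomial of $F$. Its roots have modulus at most $\rho^h$, so $\|a\|_1\le(1+\rho^h)^n\le\Lambda$. Thus $a$ is feasible in \eqref{eq:prony}. The Cayley--Hamilton theorem gives
\[
|(a\star\bz^0)_i|=|(a\star\bxi)_i|\le\Lambda\bxi_*\qquad(0\le i\le n).
\]
By optimality, $|(\ha\star\bz^0)_i|\le\Lambda\bxi_*$ for $0\le i<n$. To reach $i=n$, we use the identity
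\[
\sum_{i=0}^na_i(\ha\star\bz^0)_i=\sum_{j=0}^n\ha_j(a\star\bz^0)_j ,
\]
whose two sides both equal $\sum_{i,j}a_i\ha_j\bz^0_{i+j}$. As $a_n=1$, it yields $|\br|\le2\Lambda^2\bxi_*$. Therefore, whatever $\bx(s)$ is,
\[
\E\,\br^2\le8\cdot16^nL^3\rho^{8nL}.
\]

\textbf{Step 2: averaging.} By \eqref{eq:split}, $(\ha\star\bz)_n\bu^{*T}$ has conditional mean $M_w$. Its conditional mean square norm is at most
\[
2m\kappa\|M_w\|^2+2m\,\E\,\br^2\le c\,\kappa m\,16^nL^3\rho^{8nL}.
\]
Now $\Prob[\bm\chi=1\mid\cF_s]=p_{1w}^{2n}\ge p_*^{2nL}$. So the terms \eqref{eq:summand}, minus $M_w$, are martingale differences, and their mean square norms are at most $p_*^{-2nL}$ times the last bound. Using $b\ge N/(2JL^2)$ and $\sum_{w\in\cW}p_w=L$, we get
\[
\E\,\Delta(\tM,M)^2\le c\,\kappa m\,16^nL^6(\rho^4/p_*)^{2nL}J/N .
\]
Since $16^nL^6\le c\,4^{nL}$ and $J\le c\log(2/\delta)$, Markov's inequality finishes the proof. \qed

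\medskip
For $\rho=1$ we need two auxiliary lemmas. The first says that the square root of a covariance matrix driven by random contractions nearly commutes with each of them, on average over time. It is a matrix version of the comparison between entropy increments and Hellinger distance that is used for random walks on groups, see \cite{Ozawa}.

\begin{lemma}
\label{lem:entropy}
Let $F_q\in\R^{n\times n}$ satisfy $\|F_q\|\le1$, let $P\succeq I_n$, and put $P_+=I_n+\sum_qp_qF_qPF_q^T$. With $\Phi(P)=\tr(P\log P)$,
\[
\sum_qp_q\big\|F_qP^{1/2}-P_+^{1/2}F_q\big\|_F^2\le\Phi(P)-\Phi(P_+)+\log\det P_++n .
\]
\end{lemma}

\begin{proof}
Let $(x_j,\varphi_j)$ and $(y_i,\varphi^+_i)$ be orthonormal eigenpairs of $P$ and $P_+$, and put $\pi_{ij}=\sum_qp_q(\varphi_i^{+T}F_q\varphi_j)^2$. All row and column sums of $\pi$ are at most $1$, and $\sum_j\pi_{ij}x_j=y_i-1$. The left side of the claim equals $\sum_{i,j}\pi_{ij}(\sqrt{x_j}-\sqrt{y_i})^2$. From $\log(x/y)\ge2(1-\sqrt{y/x})$ we get
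\[
(\sqrt x-\sqrt y)^2\le x\log x-x\log y-x+y .
\]
We sum this with the weights $\pi_{ij}$ and use $x_j\log x_j\ge0$. The result is at most
\[
\sum_jx_j\log x_j-\sum_i(y_i-1)\log y_i-\sum_i(y_i-1)+\sum_iy_i ,
\]
which is the right side of the claim.
\end{proof}

From now until the end of the proof of Lemma~\ref{lem:segment}, let $\rho=1$ and let the segment start from a fixed state of norm at most $X$. Choose $\Sigma^0\in\cG$ within $\eta$ of $\Sigma$, and $x^0\in\cX$ within $\eta$ of the initial state. Let $\hx$ be the observer \eqref{eq:obs} for $o^0=(\Sigma^0,x^0)$. Its worst prediction error over all possible switching sequences of block $i$ is
\[
\bm\Theta_i=\max_{|w|=2n}\big|CA_w\bx(s_i)-C^0A^0_w\hx(s_i)\big| .
\]
This variable is $\cF_{s_i}$-measurable. Call block $i$ \emph{good} if $\bm\Theta_i\le R/4$.

\begin{lemma}
\label{lem:good}
With probability at least $7/8$, at least $7b/8$ blocks are good.
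\end{lemma}

\begin{proof}
\textbf{Step 1: the observer error.} Put $F_{t,q}=A^0_q(I_n-\varepsilon_tC^{0T}C^0)$. Since $\|A^0_q\|,\|C^0\|\le1$,
\begin{equation}
\label{eq:diss}
F_{t,q}^TF_{t,q}\preceq I_n-\varepsilon_tC^{0T}C^0 .
\end{equation}
Define $\bm\zeta(0)=0$ and
\[
\bm\zeta(t+1)=F_{t,\bq(t)}\bm\zeta(t)+B_{\bq(t)}\bu(t)+\bw(t)-\varepsilon_tA^0_{\bq(t)}C^{0T}\big(D\bu(t)+\bv(t)\big).
\]
The error $\bx-\hx$ obeys the same recursion with the additional term
\[
\big(A_{\bq(t)}-A^0_{\bq(t)}\big)\bx(t)-\varepsilon_tA^0_{\bq(t)}C^{0T}(C-C^0)\bx(t),
\]
whose norm is at most $2\eta\|\bx(t)\|$. Its initial value has norm at most $\eta$. Also $\|CA_w-C^0A^0_w\|\le L\eta$ for $|w|=2n$. As the $F_{t,q}$ are contractions,
\[
\bm\Theta_i\le\max_{|w|=2n}|C^0A^0_w\bm\zeta(s_i)|+\eta\Big(1+2\sum_{t<s_i}\|\bx(t)\|+L\|\bx(s_i)\|\Big).
\]
We have $\E\|\bx(t)\|^2\le X^2+2nN\le4X^2$. So the last term has root mean square at most $7NX\eta\le1$, and
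\begin{equation}
\label{eq:theta}
\E\,\bm\Theta_i^2\le2+2\,\E\max_{|w|=2n}|C^0A^0_w\bm\zeta(s_i)|^2 .
\end{equation}
Define deterministic matrices by $P_0=I_n$ and $P_{t+1}=I_n+\sum_qp_qF_{t,q}P_tF_{t,q}^T$. Then $I_n\preceq P_t\preceq(t+1)I_n$. Given $\cF_t$ and $\bq(t)$, the driving term of $\bm\zeta$ is a sum of four centered vectors, each with covariance at most $I_n$. Since $\bq(t)$ is independent of $\cF_t$, induction gives $\E\,\bm\zeta(t)\bm\zeta(t)^T\preceq16P_t$.

\textbf{Step 2: one fixed word.} By \eqref{eq:diss}, $\tr P_{t+1}\le\tr P_t+n-\varepsilon_t\|C^0P_t^{1/2}\|^2$. Summing over $t<bL$ gives
\begin{equation}
\label{eq:sum1}
\sum_{i=1}^b\|C^0P_{t_i}^{1/2}\|^2\le nbL .
\end{equation}
Put $\beta_t=\max_q\|F_{t,q}P_t^{1/2}-P_{t+1}^{1/2}F_{t,q}\|$. We sum Lemma~\ref{lem:entropy} over $t<bL$. The values of $\Phi$ telescope, and $\Phi(P_0)=0\le\Phi(P_{bL})$. Hence
\begin{equation}
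\label{eq:sum2}
\sum_{t<bL}\beta_t^2\le\frac{nbL\,(1+\log(N+1))}{p_*}\le\frac{2nbL\cL}{p_*}.
\end{equation}
For $s_i\le t<t_i$ we have $F_{t,q}=A^0_q$. Moving the square root through $A^0_w$ one letter at a time, we obtain for \emph{every} word $w$ of length $2n$
\[
\|C^0A^0_wP_{s_i}^{1/2}\|\le\|C^0P_{t_i}^{1/2}\|+\sum_{t=s_i}^{t_i-1}\beta_t .
\]
The right side has $L$ terms. The Cauchy--Schwarz inequality, \eqref{eq:sum1} and \eqref{eq:sum2} now give
\begin{equation}
\label{eq:word}
\sum_{i=1}^b\E|C^0A^0_w\bm\zeta(s_i)|^2\le16\sum_{i=1}^b\|C^0A^0_wP_{s_i}^{1/2}\|^2\le\frac{48\,nL^2\cL\,b}{p_*}.
\end{equation}

\textbf{Step 3: all words.} We use the following form of the Kiefer--Wolfowitz theorem \cite{KW}. For finitely many vectors $a_w\in\R^n$ there is a probability vector $(\pi_w)$ such that $\max_w(a_w^Tx)^2\le n\sum_w\pi_w(a_w^Tx)^2$ for all $x\in\R^n$. We apply it to $a_w^T=C^0A^0_w$. By \eqref{eq:theta} and \eqref{eq:word},
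\[
\sum_{i=1}^b\E\,\bm\Theta_i^2\le98\,n^2L^2\cL\,b/p_* .
\]
By the choice of $R$, the expected number of blocks that are not good is at most $16\cdot98\,b/320^2\le b/64$. Markov's inequality completes the proof.
\end{proof}

\textbf{Proof of Lemma~\ref{lem:segment} for $\rho=1$.}
Write $\E_i=\E[\,\cdot\mid\cF_{s_i}]$, and let $\bq_i=\bq(s_i)\cdots\bq(t_i-1)$ be the word of block $i$. For every observer $o$,
\[
\by(t_i)-C^o\hx^o(t_i)=\bff_i(\Sigma)+\br^o_i,\qquad
\br^o_i=CA_{\bq_i}\bx(s_i)-C^oA^o_{\bq_i}\hx^o(s_i)+\bxi_i .
\]
Here $\bxi_i$ is the contribution of the noises of the block, and $\E_i[\bxi_i^2\mid\bq_i]\le L$. The inputs of the block are independent of $(\cF_{s_i},\bq_i,\bxi_i)$. So any difference $\bg=\bff_i(\Sigma'')-\bff_i(\Sigma')$ satisfies
\begin{equation}
\label{eq:orth}
\E_i[\sat(\br^o_i)\,\bg]=0,\qquad \E_i\,\bg^2=\Delta(\Sigma',\Sigma'')^2 .
\end{equation}
The Markov parameters of $\Sigma$ and $\Sigma^0$ on $\cW$ differ by at most $L\eta$. Hence $\bg^0=\bff_i(\Sigma)-\bff_i(\Sigma^0)$ satisfies $\E_i(\bg^0)^2\le L^3\eta^2\le1/N$, and
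\begin{equation}
\label{eq:net}
\E_i|\bg^0\bg|\le\Delta(\Sigma',\Sigma'')/\sqrt N\le\Delta(\Sigma',\Sigma'')^2/8+2/N .
\end{equation}
The function $\psi$ is odd, and $e^{\psi(x)}\le1+x+x^2/2$ for all real $x$. For $x<0$ this follows from $(1+x+x^2/2)(1-x+x^2/2)\ge1$. As $\E_i\bZ_i^2\le R^2\Delta(\Sigma',\Sigma'')^2$ and $\lambda R^2=1/4$, we get
\begin{equation}
\label{eq:mgf}
\E_i\,e^{\pm\psi(\lambda\bZ_i)}\le\exp\big(\pm\lambda\E_i\bZ_i+\lambda\Delta(\Sigma',\Sigma'')^2/8\big).
\end{equation}
Put $\Xi=1+\log(16|\cG|^2|\cX|)$. Since $n,J\le N$, we have $\Xi\le c\,d\cL$.

\textbf{Step 1: no observer rejects $\Sigma^0$.} Take $\Sigma'=\Sigma^0$ and any $\Sigma'',o$. Then $\bZ_i=\sat(\br^o_i+\bg^0)\bg$. The function $\sat$ is $1$-Lipschitz, so \eqref{eq:orth} and \eqref{eq:net} give $\E_i\bZ_i\le\Delta(\Sigma^0,\Sigma'')^2/8+2/N$. Applying \eqref{eq:mgf} block by block, we get $\E\,e^{\bS(\Sigma^0,\Sigma'',o)}\le e^{2\lambda b/N}\le e$. By Markov's inequality and a union bound, with probability at least $15/16$,
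\begin{equation}
\label{eq:valid}
\max_{\Sigma'',o}\bS(\Sigma^0,\Sigma'',o)\le\Xi .
\end{equation}

\textbf{Step 2: the observer $o^0$ rejects distant candidates.} Fix $\Sigma'\in\cG$, take $\Sigma''=\Sigma^0$ and $o=o^0$, and write $\Delta'=\Delta(\Sigma',\Sigma^0)$ and $\br=\br_i^{o^0}$. Now $\bZ_i=\sat(\br+\bg^0+\bg)\bg$. By \eqref{eq:orth} and \eqref{eq:net},
\[
\E_i\bZ_i\ge\E_i\big[\big(\sat(\br+\bg)-\sat(\br)\big)\bg\big]-\Delta'^2/8-2/N .
\]
The expression in brackets is nonnegative, because $\sat$ is nondecreasing. On a good block, it equals $\bg^2$ whenever $|\bxi_i|\le R/4$ and $|\bg|\le R/2$.

Condition further on $\bq_i$, and let $a\le4L$ be the conditional variance of $\bg$. The variable $\bg$ is a sum of independent centered linear forms in the inputs, and $\kappa\ge3$. So its conditional fourth moment is at most $\kappa a^2$. It is also conditionally independent of $\bxi_i$. Thus the events $|\bxi_i|>R/4$ and $|\bg|>R/2$ together contribute at most
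\[
\frac{16La}{R^2}+\frac{4\kappa a^2}{R^2}\le\frac{32\kappa L}{R^2}\,a\le\frac a8
\]
to the conditional mean of $\bg^2$. Averaging over $\bq_i$, we find
\[
\E_i\bZ_i\ge\tfrac78\Delta'^2\,\mathbf 1[\text{block $i$ is good}]-\Delta'^2/8-2/N .
\]
Let $\mathbf b$ be the number of good blocks. Whether block $i$ is good is decided by $\cF_{s_i}$, so \eqref{eq:mgf} gives
\[
\E\exp\Big(-\sum_{i=1}^b\psi(\lambda\bZ_i)+\lambda\Delta'^2\big(\tfrac78\mathbf b-\tfrac14b\big)\Big)\le e .
\]
Hence, with probability at least $15/16$,
\begin{equation}
\label{eq:power}
\bS(\Sigma',\Sigma^0,o^0)\ge\lambda\Delta(\Sigma',\Sigma^0)^2\big(\tfrac78\mathbf b-\tfrac12b\big)-\Xi\qquad\text{for all }\Sigma'\in\cG .
\end{equation}

\textbf{Step 3: conclusion.} By Lemma~\ref{lem:good}, with probability at least $3/4$ we have \eqref{eq:valid}, \eqref{eq:power} and $\mathbf b\ge7b/8$. Then $\frac78\mathbf b-\frac12b\ge b/4$, and a solution $\Sigma'$ of \eqref{eq:minmax} satisfies
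\[
\frac{\lambda b}4\Delta(\Sigma',\Sigma^0)^2-\Xi\le\max_{\Sigma'',o}\bS(\Sigma',\Sigma'',o)\le\max_{\Sigma'',o}\bS(\Sigma^0,\Sigma'',o)\le\Xi .
\]
With $b\ge N/(2JL)$, this gives
\[
\Delta(\Sigma',\Sigma^0)^2\le\frac{32R^2\Xi}b\le\frac{c\,\kappa\,n^5d\,\cL^2J}{p_*N}.
\]
Since $\Delta(\Sigma^0,\Sigma)\le N^{-1/2}$ and $J\le c\log(2/\delta)$, the lemma follows. \qed

\medskip
\textbf{Proof of Theorem~\ref{thm:lower}.}
Number the modes so that $p:=p_1=p_*\le1/2$. Put $a=\min\{1,\rho-1\}$, $k=\lfloor n/2\rfloor$ and $\ell=n-k$. Throughout, $n$ is large, and the constants in $O(\cdot)$ depend only on $\rho$.

\textbf{Step 1: the systems.} For $0\le\theta\le1/2$ let $\Sigma_\theta$ be given by
\begin{gather*}
A_q=\diag\big(I_k,\mathbf 1[q=1]S_\ell\big)+a\big(\diag(S_k,0)+\mathbf 1[q=2]\,e_{k+1}e_k^T\big),\\
B_q=\tfrac12e_1+\theta e_k,\qquad C=e_n^T,\qquad D=0 .
\end{gather*}
Then $\|A_q\|\le1+a$, so $\Sigma_\theta\in\cC(\rho)$. The first $k$ coordinates form a chain of integrators. The other $\ell$ carry the $k$-th coordinate to the output when the word $21^{\ell-1}$ occurs. For the word $w^*=1\,2\,1^{\ell-1}$, of length at most $n$, we have $M_{w^*}=a\theta$.

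The matrices act on columns and rows as follows:
\begin{align*}
&(A_1-I_n)e_j=ae_{j+1}\ \ (j<k),&&(A_2-I_n)e_k=ae_{k+1},&&A_1e_j=e_{j+1}\ \ (k<j<n),\\
&e_{j+1}^T(A_1-I_n)=ae_j^T\ \ (j<k),&&e_{k+1}^TA_2=ae_k^T,&&e_{j+1}^TA_1=e_j^T\ \ (k<j<n).
\end{align*}
Also $(A_1-I_n)B_1=\frac a2e_2$ and $e_1=2B_1-2\theta e_k$. Hence each $e_j$ is a combination of vectors $A_wB_1$ with $|w|\le n-1$, and each $e_j^T$ is a combination of rows $CA_w$ with $|w|\le n-1$. In both cases the coefficients have $1$-norm at most $2(2/a)^k$. So $\cR$ has a right inverse and $\cO$ has a left inverse, each of norm at most $2\sqrt n\,(2/a)^kp^{-n/2}$. Thus $\Sigma_\theta$ is minimal and $\sigma\ge p^{O(n)}$.

\textbf{Step 2: the divergence.} Fix the switching sequence, and let $\mathcal N$ be the matrix that maps the process noise to the $N$ outputs. It does not depend on $\theta$. Given the modes and inputs, the output vector is Gaussian with covariance $\Omega=\mathcal N\mathcal N^T+I_N$. Its means under $\Sigma_\theta$ and $\Sigma_0$ differ by $\theta\sum_t\bu(t)h_t$, where $h_t$ is the response to the process noise $e_k$ at time $t$. The inputs are uncorrelated with unit variance. So the Kullback--Leibler divergence between the two laws of the data is
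\begin{equation}
\label{eq:KL}
\mathrm{KL}=\frac{\theta^2}2\sum_{t<N}\E\,\mathcal I_t,\qquad \mathcal I_t=h_t^T\Omega^{-1}h_t .
\end{equation}
Since $\mathcal N^T\Omega^{-1}\mathcal N$ has norm at most $1$,
\begin{equation}
\label{eq:mask}
\mathcal I_t\le\|\omega\|^2\quad\text{for every noise sequence $\omega$ with }\mathcal N\omega=h_t .
\end{equation}
In particular, $\mathcal I_t\le1$.

Let $\cT$ be the set of times $s\ge0$ with $\bq(s)\cdots\bq(s+\ell-1)=21^{\ell-1}$. Consider a noise sequence that acts only on the first $k$ coordinates, and let $g(s)$ be the resulting $k$-th coordinate of the state. The output is zero before time $\ell$ and equals $a\,g(s)\mathbf 1[s\in\cT]$ at time $s+\ell$. The response $h_t$ corresponds to the step $g(s)=\mathbf 1[s>t]$.

Write $\nabla g(s)=g(s+1)-g(s)$. Any sequence $g$ with $g(0)=\dots=g(k-1)=0$ is produced by the noise $\omega(s)=a^{1-k}\nabla^kg(s)\,e_1$; the $j$-th coordinate of the state is then $a^{j-k}\nabla^{k-j}g$ for $j\le k$. By \eqref{eq:mask}, for any such $g$,
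\begin{equation}
\label{eq:g}
\mathcal I_t\le a^{2-2k}\sum_s\big(\nabla^kg(s)\big)^2\qquad\text{if }g(s)=\mathbf 1[s>t]\text{ for all }s\in\cT .
\end{equation}

\textbf{Step 3: a smooth substitute for the step.} Put $\tau=\lceil p^{-n/6}\rceil$ and $r=\lfloor k/2\rfloor$. For large $n$ we have $\tau\ge k\ge2$. Fix $t\ge2\tau$, and suppose that $\cT$ has at most $r$ points in $(t-\tau,t+\tau)$. Define the polynomials
\[
\beta(x)=(1-x^2)^k,\qquad \alpha(x)=\int_{-1}^x\beta\Big/\int_{-1}^1\beta .
\]
The denominator is at least $2/(k+1)\ge1/k$, and $\beta$ is monotone on $[-1,0]$ and on $[0,1]$. Therefore $|\mathbf 1[x>0]-\alpha(x)|\le k\beta(x)$ on $(-1,1)$.

Let $Y$ be the Lagrange polynomial that interpolates $(\mathbf 1[x>0]-\alpha(x))/\beta(x)$ at the nodes $x=(s-t)/\tau\in(-1,1)$ with $s\in\cT$. Take $Y=0$ if there are no nodes. Define $G=\alpha+\beta Y$ on $[-1,1]$, with $G=0$ to the left and $G=1$ to the right. Then $g(s)=G((s-t)/\tau)$ vanishes for $s\le\tau$ and agrees with the step on $\cT$. So \eqref{eq:g} applies to it.

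The interpolated values are at most $k$ in absolute value, and the nodes are at least $1/\tau$ apart. On the complex disc $|z|\le2$ we therefore have
\[
|\beta|\le5^k,\qquad|\alpha|\le3k5^k,\qquad|Y|\le kr(3\tau)^{r-1},\qquad|\alpha+\beta Y|\le k5^k(3\tau)^r .
\]
Cauchy's estimate gives $|G^{(k)}|\le k!\,k5^k(3\tau)^r$ on $(-1,1)$. Since $\beta$ vanishes to order $k$ at $\pm1$, the function $G$ has $k-1$ continuous derivatives on $\R$, and $G^{(k-1)}$ is Lipschitz with this constant. It follows that $|\nabla^kg|\le\tau^{-k}k!\,k5^k(3\tau)^r$. Moreover, $\nabla^kg$ is nonzero at no more than $2\tau+k\le3\tau$ points. As $2r\le k$, inequality \eqref{eq:g} gives
\[
\mathcal I_t\le2^{O(n\log n)}\tau^{1-k}\le p^{n^2/12-O(n\log n)}.
\]

It remains to consider the case of more than $r$ points. Two occurrences of $21^{\ell-1}$ cannot overlap. So any $r+1$ given distinct times all lie in $\cT$ with probability at most $p^{(\ell-1)(r+1)}$. The probability that $\cT$ has more than $r$ points in $(t-\tau,t+\tau)$ is thus at most
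\[
(2\tau p^{\ell-1})^{r+1}\le\big(p^{n/3-3}\big)^{(n-1)/4}=p^{n^2/12-O(n)} .
\]
On this event we use $\mathcal I_t\le1$. Altogether, for some $c'\ge1$ that depends only on $\rho$,
\[
\E\,\mathcal I_t\le\iota:=p^{n^2/12-c'n\log n}\qquad\text{for all }t\ge2\tau .
\]

\textbf{Step 4: two-point argument.} The assumption $N\ge p^{-n^2/12}$ gives $N\iota\ge2\tau$ for large $n$. Take $\theta=(2N\iota)^{-1/2}\le1/2$. By \eqref{eq:KL}, $\mathrm{KL}\le\theta^2(2\tau+N\iota)/2\le1/2$. By Pinsker's inequality, the laws of the data under $\Sigma_0$ and $\Sigma_\theta$ are within $1/2$ in total variation. Hence every estimator $\hM_{w^*}$ satisfies, for one of the two systems and with probability at least $1/4$,
\begin{equation}
\label{eq:lecam}
|\hM_{w^*}-M_{w^*}|\ge a\theta/2\ge p^{-n^2/24+O(n\log n)}/\sqrt N .
\end{equation}
Put $\varepsilon=p^{-n^2/25}/\sqrt N\le1$. For large $n$, the right side of \eqref{eq:lecam} exceeds both $p^{-n/2}\varepsilon$ and $(n+1)3^n\varepsilon$. Since $p_{w^*}\ge p^n$, the first comparison gives $\Delta(\hM,M)\ge\varepsilon$.

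For an estimator of the matrices, apply \eqref{eq:lecam} to the Markov parameter of the estimated system. Suppose that $\max\{\|T\|,\|T^{-1}\|\}^2\Err(T)<\varepsilon$ for some $T$. Then $T^{-1}\widehat A_qT$, $T^{-1}\widehat B_q$ and $\widehat CT$ are within $\varepsilon$ of $A_q$, $B_q$ and $C$, so their norms are at most $3$. The estimated Markov parameter is a product of at most $n+1$ of these matrices. Its error is therefore at most $(n+1)3^n\varepsilon$, which is impossible on the event \eqref{eq:lecam}. \qed

\end{document}
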